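# The Price of Coordinate-wise Potentials in Controlling Implicit Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, the potential of mirror descent determines which maximum-margin classifier is learned. Coordinate-wise potentials are the practical choice, and in the limit they reach every $\ell_p$ geometry, including the sparse case $p=1$. We show that near $p=1$ this limit is out of reach for all of them, and we determine the exact cost. With a fixed step size, the best fraction of the $\ell_1$-margin that a coordinate-wise potential can guarantee in dimension $d$ after $\exp(d^H)$ iterations tends to $H/(1+H)$. The lower bound uses one two-point dataset for all potentials and all step sizes. The hyperbolic entropy attains the bound, while $\frac1p\|\cdot\|_p^p$ falls strictly short for every $p$. In contrast, $\frac12\|\cdot\|_p^2$, which has the same limit as $\frac1p\|\cdot\|_p^p$, solves the hard instance in $O(\log d)$ iterations. Finally, under arbitrary step sizes, a coordinate-wise method can need weights of norm $d^{\Omega(1/\varepsilon)}$ to come within a factor $1-\varepsilon$ of the maximum margin.

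## 1 Introduction

An over-parameterized classifier can fit its training data in many ways, and the optimizer decides which one is returned. Gradient descent selects the $\ell_2$-maximum-margin direction (Soudry et al., 2018). Sun, Gatmiry, Ahn and Azizan (2023) showed that mirror descent (MD) makes this a design choice: a homogeneous potential $\|\cdot\|^\beta$ selects the maximum-margin direction for the norm $\|\cdot\|$, whatever the degree $\beta$.

Their practical proposal is $p$-GD, which uses the potential $\frac1p\|\cdot\|_p^p$. Its advantage over the classical $p$-norm algorithm, with potential $\frac12\|\cdot\|_p^2$, is that each coordinate is updated on its own. They use $p=1.1$ as a surrogate for $\ell_1$. Yet in their linear experiments, after a million iterations, $1.1$-GD has a worse $\ell_{1.1}$-margin than $1.5$-GD, and the squared norm shows no such anomaly. Their rate, which is an upper bound, also deteriorates as $\beta\to1$.

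One may hope to repair this with a sharper analysis, a different $p$, a smaller initialization, or a better coordinate-wise potential. We prove that no such repair exists, and we identify the best rate in the whole coordinate-wise class. Table 1 summarizes the results.

| Potential | Coordinate-wise | Fraction $\rho$ of the margin | $\rho=1/2$ |
|---|---|---|---|
| Any $\sum_j\varphi(w[j])$ | yes | at least $\exp(d^{\rho/(1-\rho)-o(1)})$ | $\ge\exp(d^{1-o(1)})$ |
| Hyperbolic entropy | yes | at most $\exp(d^{\rho/(1-\rho)+o(1)})$ | $\le\exp(d^{1+o(1)})$ |
| $p$-GD, best $p$ | yes | strictly larger exponent | $\ge\exp(d^{3.4})$ |
| $p$-norm algorithm, best $p$ | no | $\mathrm{polylog}(d)$ | $\mathrm{polylog}(d)$ |

**Table 1.** Fixed-step iterations needed to reach a fraction $\rho$ of the maximum $\ell_1$-margin, in the worst case over two-point datasets with margin at least $1/\log d$.

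### 1.1 Our contributions

- In Section 3.1 we prove a lower bound for every coordinate-wise potential, initialization and fixed step size, together with a matching upper bound.
- In Section 3.2 we show that $p$-GD is suboptimal within this class. We also show that two potentials with the same $\ell_p$ bias can differ in speed by a factor doubly exponential in $1/(p-1)$.
- In Section 3.3 we prove a lower bound on the weight norm for all step-size sequences, even those chosen with knowledge of the data.

### 1.2 Related work

**Limits of mirror descent.** Sun et al. (2022, 2023) treat homogeneous potentials. Pesme et al. (2024) treat non-homogeneous ones in continuous time, including the hyperbolic entropy of Ghai et al. (2020), whose limit is the $\ell_1$-maximum-margin direction. These results fix the dataset and let time grow.

**Rates.** Faster margin maximization through growing step sizes is studied by Nacson et al. (2019) and Ji and Telgarsky (2021) for gradient descent, and by Chizat and Bach (2020) for multiplicative updates. For MD, Wang et al. (2023) analyze averaged and accelerated versions of the $p$-norm algorithm, and Yang et al. (2026) analyze normalized MD of degree at least two. Our bound for the $p$-norm algorithm is a fixed-step variant of this line of work and serves only as a baseline.

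**Slow convergence to sparse solutions.** The closest works are Moroshko et al. (2020) and Jacobs and Montúfar (2026). The former show that diagonal linear networks with large initialization need an extremely small loss to leave the $\ell_2$ regime. The latter identify exponentially slow regimes of mirror flow when a smoothing parameter is large. In both, the obstruction is tied to a parameter of a specific family. Our lower bound survives optimizing over the entire potential. Our upper bound uses the monotone smoothed margin of Lyu and Li (2020), normalized by the dual potential as in Jacobs and Montúfar (2026).

## 2 Background

### 2.1 Problem setting

We absorb the labels into the inputs, so a dataset is $x_1,\dots,x_n\in\mathbb R^d$. We assume $\|x_i\|_\infty\le1$ and linear separability, and we minimize the exponential loss
$$L(w)=\frac1n\sum_{i=1}^n e^{-\langle x_i,w\rangle}.$$
We write $w[j]$ for a coordinate of $w$, and $q$ for the conjugate exponent of $p$.

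### 2.2 Preliminaries on mirror descent

For a potential $\psi$ and step sizes $\eta_t>0$, MD updates $z_t=\nabla\psi(w_t)$ by $z_{t+1}=z_t-\eta_t\nabla L(w_t)$. Hence
$$z_t=z_0+\sum_i\lambda_i(t)x_i,\qquad \lambda_i(0)=0,\qquad \lambda_i(t+1)-\lambda_i(t)=\frac{\eta_t}{n}e^{-\langle x_i,w_t\rangle}.\tag{1}$$
The increments at step $t$ sum to the *effective step* $h_t=\eta_tL(w_t)$. We put $S_t=\sum_{\tau<t}h_\tau$. The normalized MD of Sun et al. (2023) is the choice $h_t=h_0/\sqrt{t+1}$.

### 2.3 Preliminaries on implicit regularization

The margin of $w$ is $\gamma(w)=\min_i\langle x_i,w\rangle$, and $\hat\gamma_p=\max_{\|w\|_p\le1}\gamma(w)$. We measure progress by the *margin ratio*
$$r_p(w)=\frac{\gamma(w)}{\hat\gamma_p\|w\|_p},\qquad r_p(0)=0.$$
Since $\hat\gamma_1\le\hat\gamma_p$ and $\|w\|_1\le d^{1/q}\|w\|_p$,
$$r_1(w)\ge d^{-1/q}\,r_p(w)\quad\text{whenever }\gamma(w)\ge0.\tag{2}$$

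Let $F=-\log L$, so that $z_{t+1}=z_t+h_t\nabla F(w_t)$. The following standard facts are proved in Appendix A.

**Lemma 1.** For all $w,v\in\mathbb R^d$:

1. $\|\nabla F(w)\|_\infty\le1$, and $F(w)-\log n\le\gamma(w)\le\langle\nabla F(w),w\rangle\le F(w)$.
2. $-\frac12\|v\|_1^2\le F(w+v)-F(w)-\langle\nabla F(w),v\rangle\le0$.
3. If $z_0=0$, then $\|z_t\|_q\ge\hat\gamma_pS_t$.

## 3 Mirror Descent with Coordinate-wise Potential

**Definition 2.** A potential is *coordinate-wise* if $\psi(w)=\sum_j\varphi(w[j])$, where $\varphi$ is even, differentiable and strictly convex, and $\varphi'$ maps onto $\mathbb R$.

Then $w_t[j]=f(z_t[j])$ with $f=(\varphi')^{-1}$. Our general lower bounds use only that $f$ is odd and increasing. They need no homogeneity or smoothness, and $\varphi$ may depend on $d$ and on the data.

### 3.1 Main theoretical results

**Theorem 3.** Fix $\rho\in(0,1)$ and $0<H<\rho/(1-\rho)$. For all large $d$ and every $w_0\in\mathbb R^d$, there is a two-point dataset, with $\hat\gamma_1$ depending only on $\rho$ and $H$, on which MD with every coordinate-wise potential satisfies the following.

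**(a)** For every fixed step size, $r_1(w_t)<\rho$ for all $t\le\exp(d^H)$.

**(b)** For every fixed step size, and for all step sizes with $h_t\le h_0$, any iterate with $r_1(w_t)\ge\rho$ has $\|w_t\|_1\ge d^H$ and $L(w_t)\le\exp(-d^H)$.

We describe the construction, since it explains the exponent. Take integers $a,k\ge1$ and $M$, and set
$$\sigma=\frac1{10k(a+k)},\qquad \hat\gamma=\sigma\Big(1+\frac k{a+2}\Big),\qquad \mu=\frac{\sigma M}{k}.$$
Assume $\mu\ge2$ and $d\ge2M^{k+1}$. Signed permutations of the coordinates commute with MD, so we may assume $w_0[1]\ge\dots\ge w_0[d]\ge0$.

Split the first $d-1$ coordinates into consecutive blocks $G_0,\dots,G_k$, with $|G_i|=M^{k+1-i}$ for $i\ge1$. This leaves $|G_0|\ge M^{k+1}$. Define
$$x_1[j]=\frac ik,\quad x_2[j]=\sigma\quad(j\in G_i),\qquad x_1[d]=x_2[d]=\hat\gamma.\tag{3}$$
The basis vector $e_d$ has margin $\hat\gamma=\|x_2\|_\infty$, so it is optimal and $\hat\gamma_1=\hat\gamma$.

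**Proposition 4.** Run MD on (3) with a coordinate-wise potential, and with either a fixed step size or $h_t\le h_0$ for all $t$. If
$$r_1(w_T)>\frac{a+2}{a+2+k}+\frac1M,$$
then $\|w_T\|_1\ge\mu^a$. With a fixed step size, also $T>\exp(\sigma\mu^a)$.

The idea is a race in the dual space. Updates on $x_1$ give each block a lead $b$ over the previous one. Updates on $x_2$ advance all blocks equally, and advance the good coordinate $d$ somewhat faster. The good coordinate overtakes $G_k$ only after the blocks have advanced by about $ab$.

The gradient favors $x_2$ only while some small block outweighs $G_0$, up to a constant. For that, $f$ must grow by a factor of about $M$ per distance $b$, and it must do so throughout the race. The norm therefore reaches about $M^a\approx d^{a/k}$ while the margin ratio is still about $a/(a+k)$. At that norm the gradient is exponentially small. Appendix B gives the proof.

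The exponent $\rho/(1-\rho)$ is attained by the hyperbolic entropy
$$\varphi(s)=s\operatorname{arsinh}(ds)-\sqrt{s^2+d^{-2}},\qquad f(z)=\frac{\sinh z}{d}.$$

**Theorem 5.** Take any separable dataset and $\rho\in(0,1)$. Run MD with this potential from $w_0=0$, with a fixed step size
$$\eta\le\min\Big\{\frac{\hat\gamma_1^2}{20(2+\log2d)^2},\ \frac{\rho\hat\gamma_1}6\Big\}.$$
Put $B=2d\big(1+\frac{\log n}{\rho\hat\gamma_1}\big)$ and $E=(1+\log n)B^{\rho/(1-\rho)}$. There is a time
$$t^*\le1+\frac{\log B}{(1-\rho)\hat\gamma_1\eta}\,e^{E}$$
such that $r_1(w_t)\ge\rho-6\eta/\hat\gamma_1$ for all $t\ge t^*$, and $\|w_{t^*}\|_1\le2E/(\rho\hat\gamma_1)$.

The two theorems determine the minimax rate.

**Corollary 6.** Let $\mathcal D_d$ be the set of datasets in $\mathbb R^d$ with $n\le d$ and $\hat\gamma_1\ge1/\log d$. For $H>0$ and $t=\lfloor\exp(d^H)\rfloor$,
$$\lim_{d\to\infty}\ \sup_{\varphi,\,w_0,\,\eta}\ \inf_{\mathcal D_d}\ r_1(w_t)=\frac H{1+H},$$
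where the supremum is over coordinate-wise potentials, initializations and fixed step sizes.

*Proof.* For $\rho>H/(1+H)$, apply Theorem 3(a). For $\rho<H/(1+H)$, apply Theorem 5 with $\eta=\log^{-5}d$. Uniformly on $\mathcal D_d$, it gives $\log t^*\le d^{\rho/(1-\rho)}\,\mathrm{polylog}(d)=o(d^H)$ and $\eta/\hat\gamma_1\to0$. ∎

On this time scale, the optimal margin ratio is thus $\frac{\log\log t}{\log\log t+\log d}+o(1)$.

**Remark 7 (polynomial time).** In Proposition 4, take $a=1$, $M=\lceil\log^8d\rceil$ and $k+1=\lfloor\log(d/2)/\log M\rfloor$. For large $d$, we have $\sigma\mu\ge\log^2d$ and $\hat\gamma_1\ge1/(30k)$. So the margin ratio stays $O(\log\log d/\log d)$ for $d^{\log d}$ iterations.

**Remark 8 (diagonal networks).** Theorem 3(b) is uniform in the step size. For locally Lipschitz $f$, convergence of Euler's method extends it to every point of the mirror flow with $r_1>\rho$. Gradient flow on $w=u_+^2-u_-^2$ from $u_\pm=\alpha\mathbf 1$ is the case $f(z)=2\alpha^2\sinh(4z)$. Hence, in the worst case, no initialization scale $\alpha$ avoids the extreme training accuracies observed by Moroshko et al. (2020).

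### 3.2 Convergence rates of homogeneous potentials

For $p$-GD, a stronger lower bound holds.

**Theorem 9.** Let $H>0$ and $H(1+H)^{-1-1/H}<\rho<1$. For all large $d$, there is a two-point dataset, with $\hat\gamma_1$ depending only on $\rho$ and $H$, with the following property. For every $p>1$ and every fixed step size, $p$-GD from $w_0=0$ has $r_1(w_t)<\rho$ for all $t\le\exp(d^H)$.

For $\rho=1/2$ one may take $H=3.4$, whereas the hyperbolic entropy has exponent $1$. For $\rho=1-\varepsilon$ with $\varepsilon\to0$, one may take $H\sim\varepsilon^{-1}\log(1/\varepsilon)$, against the optimal $\varepsilon^{-1}-1$.

The obstruction disappears once the coordinates are coupled through the norm.

**Proposition 10.** Let $p\in(1,2]$ and $\varepsilon\in(0,\frac12]$. Run MD with $\psi=\frac12\|\cdot\|_p^2$ from $w_0=0$, with a fixed step size $\eta\le\varepsilon(p-1)d^{-2/q}$. Then $r_p(w_t)\ge(1-\varepsilon)^2$ for all $t\ge2n^{2/\varepsilon}/(\eta\hat\gamma_p^2)$.

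Take $q=\varepsilon^{-1}\log d$ and the largest permitted $\eta$. By (2), $r_1(w_t)\ge(1-\varepsilon)^3$ after $O(n^{2/\varepsilon}\varepsilon^{-2}\hat\gamma_1^{-2}\log d)$ iterations. On the dataset of Theorem 3, this is $O(\log d)$.

The separation also holds for the $\ell_p$-margin itself, which $p$-GD maximizes in the limit.

**Corollary 11.** Let $p>1$ be close enough to $1$, and let $w_0=0$. There is a two-point dataset on which the $p$-norm algorithm reaches $r_p\ge1/2$ in $O(q)$ fixed-step iterations, while every coordinate-wise potential with every fixed step size needs more than $\exp(e^{q/5})$.

*Proof.* Take $d=\lfloor e^q\rfloor$. By (2), $r_p\ge1/2$ implies $r_1\ge\rho:=1/(2e)$, and $\rho/(1-\rho)>0.22$. Apply Theorem 3 with $H=0.21$ and Proposition 10 with $\varepsilon=1/4$. ∎

Theorem 9 and Proposition 10 are proved in Appendix C.

### 3.3 Lower bound with variable step size

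Rapidly growing step sizes can reach a huge norm in few iterations. The meaningful question is then how large the weights, and how small the loss, must become.

Theorem 3(b) answers this for normalized MD. Its proof does not exclude a single well-timed long step that finishes the race at once. To handle such steps, we use a chain of examples, each of which receives significant gradient weight only after the previous one has.

**Theorem 12.** Let $k\ge2$ be an integer, let $K=8k$, and suppose $R:=(d-K-1)/(3K^2)\ge1$. There is a dataset with $n<16^K$ and $\hat\gamma_1\ge1/2$ such that, for every coordinate-wise potential and every sequence of positive step sizes, MD from $w_0=0$ satisfies
$$r_1(w_T)>1-\frac1{64k}\quad\Longrightarrow\quad\|w_T\|_1\ge8R^{k-2}\ \text{ and }\ L(w_T)\le\exp(-R^{k-2}).$$

For small fixed $\varepsilon$, a ratio of $1-\varepsilon$ therefore requires norm $d^{\Omega(1/\varepsilon)}$. By Theorem 5, the order $1/\varepsilon$ of this exponent is optimal. The proof is in Appendix D.

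## 4 Conclusion and Future Work

The limit of mirror descent can be steered to the $\ell_1$ geometry one coordinate at a time, but reaching a fraction $\rho$ of the margin then costs $\exp(d^{\rho/(1-\rho)\pm o(1)})$ fixed-step iterations. Computing one norm per step reduces the dependence on $d$ to a logarithm.

Several questions remain open.

- We do not know the exact exponent under arbitrary step sizes, and we have not proved that the exponent in Theorem 9 is attained.
- Our lower bounds concern full-batch MD with the same $\varphi$ in every coordinate and at every step. Time-varying potentials and weight decay are not covered.
- The hard instances have many duplicated features. It would be useful to know what the cost is on random data.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** The gradient $\nabla F(w)$ is the mean of the $x_i$ under weights proportional to $e^{-\langle x_i,w\rangle}$. The quantity $-v^\top\nabla^2F(w)v$ is the variance of $\langle x_i,v\rangle$ under the same weights, so it lies in $[0,\|v\|_1^2]$. This gives part 2 and the bound on $\nabla F$.

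The three inequalities in part 1 follow, in order, from $L(w)\ge e^{-\gamma(w)}/n$, from the description of $\nabla F$ as a mean, and from concavity with $F(0)=0$.

For part 3, pair $z_t=\sum_{\tau<t}h_\tau\nabla F(w_\tau)$ with a unit $\ell_p$ vector of margin $\hat\gamma_p$. ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Proposition 4

The data and $w_0$ are nonnegative. By (1), every coordinate of $w_t$ is nonnegative and nondecreasing in $t$. Thus $L(w_t)$ is nonincreasing, and a fixed step size also satisfies $h_t\le h_0$.

Put $b_t=\lambda_1(t)/k$ and $s_t=\sigma\lambda_2(t)$. Then $z_t[j]-z_0[j]=s_t+ib_t$ for $j\in G_i$. For $y\ge0$, define
$$W_i(y)=\sum_{j\in G_i}f(z_0[j]+y).$$
The total weight of $G_i$ at time $t$ is $W_i(s_t+ib_t)$. Each $W_i$ is nonnegative and increasing. The block sizes and the ordering of $w_0$ give
$$W_i(y)\ge M\,W_{i+1}(y).\tag{4}$$

**Step 1: a good margin requires $s_T>(a+1)b_T$.** Note that $\hat\gamma\le1/(a+2)$. If $s_T\le(a+1)b_T$, then
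$$z_T[d]-z_0[d]=\hat\gamma kb_T+s_T+\frac{k\,s_T}{a+2}\le s_T+kb_T.$$
So $w_T[d]$ is at most each of the $M$ weights in $G_k$, and $w_T[d]\le\|w_T\|_1/M$. Hence
$$\gamma(w_T)\le\langle x_2,w_T\rangle\le(\sigma+\hat\gamma/M)\|w_T\|_1.$$
This contradicts the hypothesis, because $\sigma/\hat\gamma=(a+2)/(a+2+k)$.

We may therefore let $\tau\le T$ be the first time $t\ge1$ with $s_t\ge(a+\frac12)b_t$. Set
$$b=b_\tau>0,\qquad\omega=5\sigma kb=\frac b{2(a+k)},\qquad u=b+\omega.$$

**Step 2: the weights must grow steeply.** From (3),
$$\langle x_1-x_2,w_t\rangle\le\sum_{i=1}^kW_i(s_t+ib_t)-\sigma W_0(s_t).\tag{5}$$
Call step $t$ *active* if the left side is at least $1$.

At $t=0$ the right side is nonpositive, by (4) and $M-1\ge1/\sigma$. So $\lambda_1(1)\ge h_0/2$, which gives $h_0\le2kb$. Consequently every step increases $s_t$ by at most
$$\sigma h_0\le\tfrac25\omega.\tag{6}$$
In an inactive step, $\lambda_2$ increases by at most $e$ times as much as $\lambda_1$. So the inactive steps before $\tau$ together increase $s_t$ by at most $e\sigma kb<\frac35\omega$.

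Let $y\ge0$ satisfy $y+\omega<s_\tau$. When $s_t$ first reaches $y$, it is at most $y+\frac25\omega$. Inactive steps alone cannot then carry it past $y+\omega$. So there is an active step $t<\tau$ with $y\le s_t\le y+\omega$. By (5) and monotonicity, some $i\in\{1,\dots,k\}$ satisfies
$$W_i(y+iu)\ge\frac\sigma k\big(1+W_0(y)\big).\tag{7}$$

**Step 3: the growth compounds.** Let $V=1+W_0(0)$. Let $m$ be the largest integer in $[0,a)$ with $1+W_0(mu)\ge\mu^mV$. It exists because $0$ qualifies.

Since $mu+\omega\le(a-1)b+a\omega<s_\tau$, we can apply (7) at $y=mu$ to obtain an index $i$. By (4), for every $1\le l\le i$,
$$W_{i-l}\big((m+i)u\big)\ge M^l\,\frac\sigma k\,\mu^mV\ge\mu^{m+l}V.$$
The case $l=i$ and the maximality of $m$ show that $m+i\ge a$. Now take $l=a-m$ and put $j=m+i-a\in[0,k)$. This gives $W_j((a+j)u)\ge\mu^aV$. Moreover,
$$(a+j)u\le(a+\tfrac12)b+jb\le s_\tau+jb.$$
Therefore $\|w_T\|_1\ge\|w_\tau\|_1\ge\mu^aV\ge\mu^a$.

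**Step 4: the rest of the race is slow.** Suppose the step size is fixed. By (4) and $w_0[d]\le W_k(0)/M$, we have $\|w_0\|_1\le2W_0(0)$. As $\mu\ge2$, Step 3 gives $\|w_t-w_0\|_1\ge\mu^a$ for all $t\ge\tau$.

All entries of $x_2$ are at least $\sigma$, so $\langle x_2,w_t-w_0\rangle\ge\sigma\mu^a$. By (1) and (6), each step from $\tau$ onward increases $s_t$ by at most $\omega e^{-\sigma\mu^a}$.

On the other hand, $s_\tau\le(a+\frac12)b+\frac25\omega$ by (6) and the minimality of $\tau$, while $s_T>(a+1)b$. Thus $s_T-s_\tau>\frac b2-\frac25\omega>\omega$, and so $T>e^{\sigma\mu^a}$. ∎

### B.2 Proof of Theorem 3

Choose integers $a,k\ge1$ with
$$H<\frac a{k+1}\qquad\text{and}\qquad\frac{a+2}k<\frac\rho{1-\rho}.$$
The second condition says that $(a+2)/(a+2+k)<\rho$. Take $M=\lfloor(d/2)^{1/(k+1)}\rfloor$. For large $d$, Proposition 4 applies to every iterate with $r_1(w_T)\ge\rho$.

Here $\mu^a=\Theta(d^{a/(k+1)})$, while $\sigma$ and $\hat\gamma$ do not depend on $d$. Together with $L(w_T)\le e^{-\gamma(w_T)}\le\exp(-\rho\hat\gamma\|w_T\|_1)$, this gives all the claims. ∎

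### B.3 Proof of Theorem 5

Write $\hat\gamma=\hat\gamma_1\le1$, $F_t=F(w_t)$ and $g_t=\nabla F(w_t)$. Define
$$\Psi_t=\frac1d\sum_j\cosh z_t[j],\qquad m_t=\langle g_t,w_t\rangle,\qquad Q_t=\frac1d\sum_jg_t[j]^2\cosh z_t[j].$$
By Lemma 1 and the Cauchy–Schwarz inequality,
$$\Psi_t\ge\max\Big\{1,\ \|w_t\|_1,\ \frac{e^{\hat\gamma S_t}}{2d}\Big\},\qquad\frac{m_t^2}{\Psi_t}\le Q_t\le\Psi_t.\tag{8}$$

**Step 1: one update.** Suppose $h_t\Psi_t\le\frac1{10}$. Along the update, each $\cosh z[j]$ changes by a factor in $[e^{-h_t},e^{h_t}]$. Convexity and Taylor's theorem give
$$h_tm_t\le\Psi_{t+1}-\Psi_t\le h_tm_t+h_t^2Q_t.\tag{9}$$
For $v=w_{t+1}-w_t$, the mean value theorem gives $\langle g_t,v\rangle\ge e^{-h_t}h_tQ_t$ and $\|v\|_1\le e^{h_t}h_t\sqrt{Q_t\Psi_t}$. By Lemma 1,
$$0.8\,h_tQ_t\le(1-2h_t\Psi_t)\,h_tQ_t\le F_{t+1}-F_t\le0.12.\tag{10}$$

**Step 2: the condition $h_t\Psi_t\le\frac1{10}$ always holds.** Suppose it holds before time $t$. Then $0=F_0\le\dots\le F_t$. Summing (9), with $m_\tau\le F_\tau$, and using (8),
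$$\Psi_t\le1+(F_t+1)S_t\le1+\frac{(F_t+1)\log(2d\Psi_t)}{\hat\gamma}\le\frac{(F_t+1)(2+\log2d)}{\hat\gamma}\sqrt{\Psi_t}.$$
The last step uses $\log\Psi_t\le\sqrt{\Psi_t}$. Since $h_t=\eta e^{-F_t}$, we obtain $h_t\Psi_t\le\frac1{20}(F_t+1)^2e^{-F_t}<\frac1{10}$.

**Step 3: a good margin persists.** Put $c_t=(F_t-\log n)/\Psi_t$, and suppose $c_t\ge0$. Then $c_t\Psi_t\le\gamma(w_t)\le m_t\le\Psi_t$. In particular $c_t\le1$, $Q_t\ge c_tm_t$ and $\Psi_{t+1}\ge\Psi_t$. By (9) and (10),
$$(c_{t+1}-c_t)\Psi_{t+1}=(F_{t+1}-F_t)-c_t(\Psi_{t+1}-\Psi_t)\ge-3h_t^2Q_t\Psi_t.$$
So $c_{t+1}\ge c_t-3h_t^2Q_t$. Also, by (10),
$$3\sum_th_t^2Q_t\le\frac{3\eta}{0.8}\sum_te^{-F_t}(F_{t+1}-F_t)\le\frac{3\eta e^{0.12}}{0.8}\int_0^\infty e^{-s}\,ds<5\eta.$$

Let $t^*\ge1$ be the first time with $c_t\ge\rho\hat\gamma-\eta$. By induction, $c_t>\rho\hat\gamma-6\eta\ge0$ for all $t\ge t^*$. Since $\gamma(w_t)\ge c_t\Psi_t\ge c_t\|w_t\|_1$, this is the claimed margin ratio.

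**Step 4: bounding $t^*$.** Put $P_t=\rho\hat\gamma\Psi_t+\log n$. For $t<t^*$ we have $m_t\le F_t\le P_t-\eta\Psi_t$. Together with (9) and $h_tQ_t\le\eta\Psi_t$, this gives $P_{t+1}\le(1+\rho\hat\gamma h_t)P_t$. So by (8), for $t<t^*$,
$$\frac{\rho\hat\gamma}{2d}e^{\hat\gamma S_t}\le P_t\le(\rho\hat\gamma+\log n)\,e^{\rho\hat\gamma S_t}.$$
Hence $e^{(1-\rho)\hat\gamma S_t}\le B$, and then $F_t\le P_t\le E$. It follows that
$$t\eta e^{-E}\le S_t\le\frac{\log B}{(1-\rho)\hat\gamma},$$
which bounds $t^*$. Finally, $\|w_{t^*}\|_1\le\Psi_{t^*}\le e^{0.1}\Psi_{t^*-1}\le2E/(\rho\hat\gamma)$. ∎

## Appendix C. Proofs for Section 3.2

### C.1 Proof of Theorem 9

Set
$$\rho_H=\max_{0\le\xi\le1}\xi(1-\xi^H)=H(1+H)^{-1-1/H},\qquad\rho_0=\frac{\rho+\rho_H}2,\qquad\sigma=\frac{\rho_0-\rho_H}6,\qquad\hat\gamma=\frac\sigma{\rho_0}.$$
Take $x_1=(1,\dots,1,\hat\gamma)$ and $x_2=(\sigma,\dots,\sigma,\hat\gamma)$, so that $\hat\gamma_1=\hat\gamma$. For $p$-GD, $f(z)=z^\kappa$ on $z\ge0$, where $\kappa=1/(p-1)$.

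Put $b_t=\lambda_1(t)$ and $s_t=\sigma\lambda_2(t)$, and let $\theta_t=b_t/(b_t+s_t)$ for $t\ge1$. The first $d-1$ coordinates have total weight $W_t=(d-1)(b_t+s_t)^\kappa$, and $z_t[d]=(\sigma b_t+s_t)/\rho_0$. Let $N=(\rho-\rho_0)(d-1)$, which exceeds $1$ for large $d$, and let $\xi=N^{-1/\kappa}\in(0,1)$.

Suppose $r_1(w_T)\ge\rho$. Testing against $x_2$ gives $r_1(w_T)\le\rho_0+w_T[d]/W_T$. Hence $z_T[d]\ge(b_T+s_T)/\xi$, and so
$$\sigma+1-\theta_T\ge\frac{\rho_0}\xi\ge1-\xi^H+6\sigma.$$
Thus $\theta_T\le\xi^H-5\sigma$. Let $\tau\le T$ be the first time $t\ge1$ with $\theta_t\le\xi^H-3\sigma$.

Let $t_0\ge1$ be the first time with $W_t\ge1$. Before $t_0$ we have $\langle x_1-x_2,w_t\rangle<1$. So $s_t\le e\sigma b_t$ and $\theta_t>1-3\sigma$ for $1\le t\le t_0$. This forces $t_0<\tau$. Since $b_t$ is nondecreasing,
$$\frac{b_\tau+s_\tau}{b_{t_0}+s_{t_0}}\ge\frac{\theta_{t_0}}{\theta_\tau}\ge\frac{1-3\sigma}{\xi^H-3\sigma}\ge\xi^{-H}.$$
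Therefore $W_\tau\ge\xi^{-H\kappa}=N^H$.

For $t\ge1$ we have $b_t\ge\eta/2$, so
$$\theta_t-\theta_{t+1}\le\frac{s_{t+1}-s_t}{b_t}\le\sigma e^{-\sigma W_t}.$$
In particular $\theta_\tau\ge\xi^H-4\sigma$, so $\theta_t$ falls by at least $\sigma$ between times $\tau$ and $T$. This takes at least $\exp(\sigma N^H)$ steps.

The hypothesis on $H$ is a strict inequality. Running the argument with a slightly larger $H$ absorbs the constants, which do not depend on $p$ or $\eta$. ∎

### C.2 Proof of Proposition 10

Let $F_t=F(w_t)$ and $R_t=\|w_t\|_p=\|z_t\|_q$, so that $\langle z_t,w_t\rangle=R_t^2$. Put $J_t=\langle z_{t+1}-z_t,w_{t+1}-w_t\rangle$. Hölder's inequality gives $J_t\ge(R_{t+1}-R_t)^2$.

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). So also $J_t\ge(p-1)d^{-2/q}\|w_{t+1}-w_t\|_1^2$. If $h_t\le\eta$, Lemma 1 now gives
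$$F_{t+1}-F_t\ge\frac{(1-\varepsilon)J_t}{h_t}\ge\frac{(1-\varepsilon)(R_{t+1}-R_t)^2}{h_t}.$$
By induction, $F_t$ is nondecreasing and $h_t\le\eta$ for all $t$.

Summing, and using Cauchy–Schwarz and $R_t\ge\hat\gamma_pS_t$,
$$F_t\ge(1-\varepsilon)\frac{R_t^2}{S_t}\ge(1-\varepsilon)\hat\gamma_pR_t\ge\tfrac12\hat\gamma_p^2\,\eta\,t\,e^{-F_t}.$$
For the stated $t$, this yields $e^{2F_t}\ge F_te^{F_t}\ge n^{2/\varepsilon}$, that is, $\log n\le\varepsilon F_t$. Hence $\gamma(w_t)\ge(1-\varepsilon)F_t\ge(1-\varepsilon)^2\hat\gamma_pR_t$. ∎

## Appendix D. Proofs for Section 3.3

**Proof of Theorem 12.** The dataset has distinct points $x_1,\dots,x_K$, where $x_i$ is repeated $16^{K-i}$ times. With $D_i=\frac12+\frac i{16K^2}$, set
$$x_i[j]=\begin{cases}D_i+\frac1{16}\big(2\cdot\mathbf 1\{j=i\}-\mathbf 1\{j=i+1\}\big),&j\le K,\\ D_i,&K<j<d,\\ D_i+\frac1{2K},&j=d.\end{cases}$$
All entries lie in $[0,1]$, so the weights are nonnegative and nondecreasing in time. The vector $e_d$ shows that $\frac12+\frac1{2K}\le\hat\gamma_1\le1$.

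Let $\lambda_i$ now denote the sum of the coefficients in (1) over all copies of $x_i$. Put $\lambda_0=0$ and $u_t=\sum_iD_i\lambda_i(t)$. Then
$$z_t[j]=u_t+\frac{2\lambda_j(t)-\lambda_{j-1}(t)}{16}\quad(j\le K),\qquad z_t[d]=u_t+\frac{S_t}{2K},\tag{11}$$
and the other $3K^2R$ dual coordinates equal $u_t$. Write $v_j(t)=w_t[j]$ for $j\le K$, and $v_{K+1}=0$. The margins are
$$\langle x_i,w_t\rangle=D_i\|w_t\|_1+\frac{2v_i(t)-v_{i+1}(t)}{16}+\frac{w_t[d]}{2K}.\tag{12}$$

**Step 1: a good margin requires many examples.** Suppose $w_T[d]\le\frac12\|w_T\|_1$. Averaging (12) over $i$ gives
$$\gamma(w_T)\le\Big(\frac12+\frac1{16K}\Big)\|w_T\|_1+\frac{\|w_T\|_1-w_T[d]}{8K}+\frac{w_T[d]}{2K}\le\Big(\frac12+\frac3{8K}\Big)\|w_T\|_1.$$
Then $r_1(w_T)\le1-\frac1{8K}$, contrary to the hypothesis.

So $w_T[d]>v_j(T)$ for every $j\le K$. By (11), $2\lambda_j(T)-\lambda_{j-1}(T)<S_T/k$. Taking the index with the largest $\lambda_j(T)$ gives
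$$\max_j\lambda_j(T)<\frac{S_T}k.\tag{13}$$

**Step 2: the examples become active in order.** Call an index $i\ge2$ *active* at step $t$ if the increment of $\lambda_i$ exceeds a quarter of the increment of $\lambda_{i-1}$. Given the multiplicities, this means $\langle x_{i-1}-x_i,w_t\rangle>\log4>1$. By (12) and $\|w_t\|_1\ge3K^2Rf(u_t)$, it implies
$$2v_{i-1}(t)+v_{i+1}(t)>16+3Rf(u_t).\tag{14}$$

For $2\le l\le k$, let $t_l$ be the first step at which some index $i\ge l$ is active, with $t_l=\infty$ if there is none. Then $t_2\le\dots\le t_k$, and
$$\lambda_i(t)\le\tfrac14\lambda_{i-1}(t)\qquad\text{for } i\ge l,\ t\le t_l.\tag{15}$$
If $t_k\ge T$, then (15) gives $S_T\le(k-1+\frac13)\max_j\lambda_j(T)$, contradicting (13). So $t_k<T$.

At time $t_l$, (11) and (15) give $v_i(t_l)\le f(u_{t_l})$ for all $i\ge l$. Since $R\ge1$, no index $i>l$ can satisfy (14). The active index is therefore $l$ itself, and
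$$v_{l-1}(t_l)>8+Rf(u_{t_l}).\tag{16}$$

**Step 3: each new example costs a factor $R$.** Let $3\le l\le k$. By (16), $v_{l-1}(t_l)>f(u_{t_l})$. By (11), this means
$$\lambda_{l-1}(t_l)>\tfrac12\lambda_{l-2}(t_l)\ge\tfrac12\lambda_{l-2}(t_{l-1}).$$
By (15), $\lambda_{l-1}(t_{l-1})\le\frac14\lambda_{l-2}(t_{l-1})$. As $D_{l-1}\ge\frac12$, it follows that
$$u_{t_l}\ge u_{t_{l-1}}+\tfrac18\lambda_{l-2}(t_{l-1})\ge z_{t_{l-1}}[l-2].$$
Applying $f$ and then (16) gives $v_{l-1}(t_l)\ge R\,v_{l-2}(t_{l-1})$.

Since $v_1(t_2)>8$ by (16), we conclude that $\|w_T\|_1\ge v_{k-1}(t_k)\ge8R^{k-2}$. Finally, $\gamma(w_T)\ge\frac14\|w_T\|_1$, so $L(w_T)\le e^{-\gamma(w_T)}\le\exp(-R^{k-2})$. ∎
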